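# A short equivalence proof for tailored embeddings with founded simplifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental grounders for answer set programming keep a simplified ground program in memory and adapt it to each new input. Ianni, Pacenza and Zangari base this technique on an equivalence theorem: a *tailored embedding* has the same answer sets as the full instantiation. We prove the theorem directly from the definition of answer set, by two implications between models of reducts. Disjunction, constraints and unstratified negation are allowed. Like the original proof, ours requires simplifications to be *founded*: only facts are removed from rule bodies, and no fact depends circularly on itself. The printed definition omits these two conditions, and we show that the theorem fails if either is dropped. As an application, we prove the correctness of the incremental grounding algorithm after a necessary repair of its printed pseudocode.

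## 1 Introduction

Stream reasoners, robots and game agents often evaluate one logic program many times over changing data. In Answer Set Programming (ASP), each evaluation, or *shot*, first turns a program $P$ and input facts $F$ into a ground program and then searches for its answer sets. Repeating the first phase from scratch can be too slow.

*Overgrounding* (Calimeri et al. 2019) avoids the repetition by enlarging a single ground program from shot to shot. Ianni, Pacenza and Zangari (2020), IPZ in the following, keep this program small by deleting rules that cannot fire and removing facts from rule bodies. They call the resulting programs *tailored embeddings*. Their central result, Theorem 4.1, states that a tailored embedding for $P\cup F$ has the same answer sets as $P\cup F$.

The proof of IPZ rests on four auxiliary propositions and two inductive lemmas. It ranks the atoms of an answer set using a characterization of disjunctive stable models due to Leone et al. (1997). It then checks modelhood and minimality in each direction, distinguishing the ways in which a rule may have been simplified. Our contributions are the following.

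*(i)* We give a proof that needs no auxiliary result and no ranking of answer sets. It shows that a model of either reduct contains a model of the other, which settles modelhood and minimality together.

*(ii)* We make the hypotheses explicit. The proof of IPZ takes for granted that removed literals are facts and that facts are derived without cycles. Neither property follows from the printed definition, and the statement is false if either is omitted. We assume these two properties and nothing more, so we cover every tailored embedding to which the original argument applies.

*(iii)* We deduce the correctness of iterated simplification and of a repaired version of the incremental algorithm of IPZ. The printed version can return wrong answer sets.

Section 2 shows the idea on an example and Section 3 fixes notation. Section 4 contains the theorem and its entire proof, and Section 5 treats the algorithm. Related work and conclusions follow. The appendix holds the proofs for contribution *(iii)*, on which the main theorem does not depend.

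## 2 Equivalence of simplified programs: an overview

Let $\Pi_0$ consist of the fact $e$ and the rules

$$r_1:\ p\mid q\leftarrow e.\qquad r_2:\ t\leftarrow e.\qquad r_3:\ w\leftarrow p,\,t.\qquad r_4:\ u\leftarrow \mathit{not}\ t.\qquad r_5:\ v\leftarrow u.$$

A grounder can remove $e$ from $r_1$ and $r_2$. This makes $t$ a fact, so $t$ can be removed from $r_3$, and $r_4$ can be deleted. No remaining rule derives $u$, so $r_5$ can be deleted too. With removed atoms in brackets, the result $E_0$ consists of $e$ and

$$r_1':\ p\mid q\leftarrow [e].\qquad r_2':\ t\leftarrow [e].\qquad r_3':\ w\leftarrow p,\,[t].$$

Every model of $\Pi_0$ contains $e$, hence $t$, and therefore satisfies $E_0$. The converse fails, since $\{e,t,q,u\}$ satisfies $E_0$ and violates $r_5$. However, if we discard the atoms that occur in no head of $E_0$, we obtain $\{e,t,q\}$, which is a model of $\Pi_0$.

Discarding atoms does no harm when only minimal models matter. Our proof consists of these two observations, applied to reducts.

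## 3 Preliminaries

We use the setting of IPZ. We fix a finite, safe, function-free program $P$ over a finite set of constants, and a set $F$ of input facts. The set of all ground instances of rules of $P$ is $grnd(P)$, and we put
$$\Pi=grnd(P)\cup F.$$

A ground rule $r$ has a *head* $H(r)$, a possibly empty set of atoms read as a disjunction. Its *body* $B(r)$ is a set of literals of the form $a$ or $\mathit{not}\ a$. The atoms occurring positively in $B(r)$ form $B^+(r)$, and $r$ *negates* $a$ if $\mathit{not}\ a\in B(r)$. A *fact* is a rule with one head atom and an empty body. For a ground program $G$, $Heads(G)$ is the set of all its head atoms and $Facts(G)$ is the set of head atoms of its facts. Input facts are identified with their atoms.

For a set of atoms $X$, we write $X\models B(r)$ if $B^+(r)\subseteq X$ and $r$ negates no atom of $X$. The set $X$ is a *model* of $G$, written $X\models G$, if it meets $H(r)$ for every $r\in G$ with $X\models B(r)$. The *reduct* of $G$ with respect to a set of atoms $A$ is
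$$G^A=\{r\in G : A\models B(r)\},$$
and $A$ is an *answer set* of $G$ if it is a subset-minimal model of $G^A$ (Faber et al. 2004). We write $AS(G)$ for the set of answer sets. By definition, $AS(P\cup F)=AS(\Pi)$.

An *embedding* for $P\cup F$ is a set $E\subseteq\Pi$ containing every $r\in\Pi$ with $B^+(r)\subseteq Heads(E)$ (Calimeri et al. 2019). Bottom-up instantiation starts from $F$ and adds such rules until none is missing. Its result, denoted $Inst^\infty(P,F)\cup F$, is thus an embedding.

## 4 Founded tailored embeddings

A *simplified rule* $s$ is given by a rule $hom(s)\in\Pi$ and a set $B^*(s)\subseteq B(hom(s))$ of *removed* literals. It is read as the rule with head $H(s)=H(hom(s))$ and body $B(s)=B(hom(s))\setminus B^*(s)$. A rule of $\Pi$ counts as a simplified rule with nothing removed. The following is Definition 4.2 of IPZ with its abbreviations unfolded.

**Definition 4.1** [Tailored embedding]. A set $E$ of simplified rules is a *tailored embedding* for $P\cup F$ if every $r\in\Pi$ satisfies one or more of these conditions:

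1. $r\in E$, or $B^+(r)\not\subseteq Heads(E)$;
2. $r=hom(s)$ for some $s\in E$ with $B^+(r)\setminus B^+(s)\subseteq Facts(E)$;
3. $r$ negates an atom of $Facts(E)$.

We say that $E$ *blocks* $r$ if $B^+(r)\not\subseteq Heads(E)$ or $r$ negates an atom of $Facts(E)$. By definition, a tailored embedding has the property

$$\text{every } r\in\Pi \text{ not blocked by } E \text{ equals } hom(s) \text{ for some } s\in E. \tag{$*$}$$

**Definition 4.2** [Foundedness]. A set $E$ of simplified rules is *founded* if:

- **(F1)** $B^*(s)\subseteq Facts(E)$ for every $s\in E$;
- **(F2)** $Facts(E)$ can be linearly ordered so that each of its atoms $a$ is the head of a fact $s\in E$ whose removed literals are all atoms preceding $a$. We call $s$ a *witness* for $a$.

IPZ use both conditions. Their proof of Theorem 4.1 invokes (F1) to handle removed literals, and the order in (F2) is the one asserted without proof in their Proposition D. Definition 4.1 implies neither condition, and neither can be dropped.

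**Example 4.1.** Let $F=\emptyset$.

- For $P=\{p\mid q\leftarrow e\}$, the set $E=\{p\mid q\leftarrow[e]\}$ is a tailored embedding by condition 1. It satisfies (F2) but not (F1), and its answer sets are $\{p\}$ and $\{q\}$.
- For $P=\{p\leftarrow p\}$, the set $E=\{p\leftarrow[p]\}$ is a tailored embedding by condition 2. It satisfies (F1) but not (F2), and its answer set is $\{p\}$.

In both cases the only answer set of $P$ is $\emptyset$.

We now prove that foundedness suffices for equivalence (Theorem 4.1). We then show that it holds automatically when an embedding is simplified by the operations of IPZ (Proposition 4.1 and Corollary 4.1).

**Theorem 4.1** [Equivalence]. *If $E$ is a founded tailored embedding for $P\cup F$, then $AS(grnd(P)\cup F)=AS(E)$.*

*Proof.* Let $K=Heads(E)$. We show that, for all sets of atoms $X\subseteq A$,

$$\text{(a)}\quad X\models\Pi^A\ \Longrightarrow\ X\models E^A,\qquad\qquad \text{(b)}\quad X\models E^A\ \Longrightarrow\ X\cap K\models\Pi^A.$$

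(a) First, $Facts(E)\subseteq X$ by induction along the order of (F2). Indeed, if $s$ is a witness for $a$, the body of $hom(s)$ consists of earlier atoms, which lie in $X\subseteq A$. So $hom(s)\in\Pi^A$, and $a\in X$. By (F1), every removed literal is therefore true in both $X$ and $A$. Hence, if $X$ violated some $s\in E^A$, it would violate $hom(s)\in\Pi^A$.

(b) The facts of $E$ belong to $E^A$, so $Facts(E)\subseteq X\subseteq A$. Take $r\in\Pi^A$ with $X\cap K\models B(r)$. Then $B^+(r)\subseteq X\cap K$ and $r$ negates no atom of $A$. Thus $r$ is not blocked, and $(*)$ gives $s\in E$ with $hom(s)=r$. The body $B(s)\subseteq B(r)$ is true in both $A$ and $X$, so $X$ meets $H(s)$. Since $H(r)=H(s)\subseteq K$, the set $X\cap K$ meets $H(r)$.

If $A\in AS(\Pi)$, then $A\models E^A$ by (a). By (b) and the minimality of $A$, any model $X\subseteq A$ of $E^A$ has $X\cap K=A$, hence $X=A$. So $A\in AS(E)$.

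If $A\in AS(E)$, then by (a) no proper subset of $A$ is a model of $\Pi^A$, while by (b) $A\cap K$ is a model of $\Pi^A$. So $A\cap K=A$ and $A\in AS(\Pi)$. ∎

For sets $R$ and $Q$ of simplified rules, the operator $Simpl(R,Q)$ of IPZ treats each $s\in R$ as follows:

- *type 1:* $s$ is deleted if $hom(s)$ negates an atom of $Facts(Q)$;
- *type 2:* $s$ is deleted if $B^+(hom(s))\not\subseteq Heads(Q)$;
- *type 3:* the atoms of $B^+(s)\cap Facts(Q)$ are moved from $B(s)$ to $B^*(s)$.

We write $Simpl^\infty(R)$ for the fixed point reached by iterating $R\mapsto Simpl(R,R)$.

**Proposition 4.1** [Simplification]. *If $E=Q\cup R$ is a founded tailored embedding for $P\cup F$, then so is $Q\cup Simpl(R,E)$, and the latter blocks every rule blocked by $E$.*

An embedding satisfies condition 1 of Definition 4.1 and has no removed literals, so it is a founded tailored embedding. Proposition 4.1 and Theorem 4.1 therefore give the following.

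**Corollary 4.1.** *Every embedding $E$ for $P\cup F$, in particular $Inst^\infty(P,F)\cup F$, satisfies*
$$AS(P\cup F)=AS(E)=AS(Simpl^\infty(E)).$$

For $E=Inst^\infty(P,F)\cup F$, IPZ reach this conclusion through their Theorem 4.2, which identifies $Simpl^\infty(E)$ with the least tailored embedding. We do not use that identification, which can fail on positive loops (compare Brass et al. 2001, Example 16). For $P=\{p\leftarrow\mathit{not}\ f,\ \ p\leftarrow p\}$ and $F=\{f\}$, the rule $p\leftarrow p$ survives simplification, although $\{f\}$ alone is a founded tailored embedding.

## 5 Application to overgrounding with tailoring

Given inputs $F_1,\dots,F_n$, the function IncrInst of IPZ maintains a set $G$ of simplified rules, a set $D$ of deleted rules, and the union $AF$ of the inputs seen so far. At each shot it undoes outdated simplifications and then adds new rules. It is guided by a set $NF$ of new facts and a set $OF$ of atoms that may have ceased to be facts.

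The printed pseudocode starts from $NF=F\setminus AF$ and $OF=PF\setminus F$, where $PF$ is meant to be the intersection of the earlier inputs. Both sets can be too small.

**Example 5.1.** Take $P=\{p\leftarrow e\}$ with inputs $\emptyset,\{e\},\emptyset$. The second shot stores $p\leftarrow[e]$. At the third shot $OF$ is empty, so $e$ is not restored and $p$ is wrongly derived.

Now take $P=\{p\leftarrow e,f\}$ with inputs $\{e\},\{f\},\{e,f\}$. The rule is absent from $G$ after two shots. At the third shot $NF$ is empty, so the rule stays absent and $p$ is missed.

Theorem 5.1 of IPZ therefore fails for the pseudocode as printed; we make no claim about their implementation. The repair is to compute $NF$ and $OF$ against the previous input $F'$. The version below also runs the main loop at least once, and spells out in step 2(c) the instance generation that IPZ describe informally. Initially $D=AF=F'=\emptyset$.

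**Function** $\text{IncrInst}'(P,G,F)$

1. Set $DG:=G$, $NR:=\emptyset$, $NF:=F\setminus F'$, $OF:=F'\setminus F$ and $AF:=AF\cup F$.
2. Repeat the following round until a round adds nothing to $NR$ or $OF$.
   - (a) Move from $D$ to $NR$ each rule that negates an atom of $OF$ or has a positive body atom in $Heads(NR)\cup NF$.
   - (b) For each $s\in DG$ with $B^*(s)\cap OF\neq\emptyset$: add the head of $s$ to $OF$ if $s$ is a fact, and then move $B^*(s)\cap OF$ back to $B(s)$.
   - (c) While some $g\in grnd(P)$ outside $hom(DG\cup NR)\cup D$ has $B^+(g)\subseteq Heads(DG\cup NR)\cup AF$: simplify $g$ by types 1 and 3 with respect to $NR\cup F$. Add $g$ to $D$ if it is deleted, and add the result to $NR$ otherwise.
3. Replace $NR$ by $Simpl(NR,\,DG\cup NR\cup F)$ until it is stable, adding $hom(s)$ to $D$ for each deleted rule $s$.
4. Set $F':=F$ and return $DG\cup NR$.

**Theorem 5.1** [Repaired algorithm]. *Let $G_0=\emptyset$ and $G_i=\mathrm{IncrInst}'(P,G_{i-1},F_i)$ for $1\le i\le n$. Every call terminates, and $G_i\cup F_i$ is a founded tailored embedding for $P\cup F_i$. Consequently $AS(G_i\cup F_i)=AS(P\cup F_i)$.*

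The proof checks that each shot preserves foundedness and keeps all rules of $D$ blocked. The statement about answer sets then follows from Theorem 4.1.

## 6 Related work

The closest work is that of IPZ, to whom tailored embeddings, the equivalence statement and the algorithm are due. The induction in our implication (a) is the one behind their Lemma E, applied to models of a reduct rather than to answer sets. The main saving comes from (b). IPZ first prove that every answer set of $\Pi$ lies within $Heads(E)$, and for this they import a ranking of its atoms from Leone et al. (1997). The same ranking appears in the earlier treatment of embeddings (Calimeri et al. 2019). In our proof the inclusion is a by-product of minimality. The later system description by Calimeri et al. (2024) recalls the equivalence result of IPZ, and we know of no other proof for tailored embeddings.

Our tools are standard. Comparing programs on pairs $X\subseteq A$ comes from the study of strong equivalence (Lifschitz et al. 2001; Turner 2003). Cutting a model down to head atoms is the familiar reason why answer sets contain only head atoms (for the statement, see Ferraris 2011, Proposition 6). Here we cut down to the heads of one program to obtain a model of the reduct of another.

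Simplification can also be studied one rewriting step at a time, following Brass and Dix (1997). Types 1, 2 and 3 correspond to *negative reduction*, *failure* and *success* in the calculus of Brass et al. (2001) for normal programs, where bottom-up instantiation also requires *loop detection*. A proof of Theorem 4.1 along these lines needs a preservation result for each transformation on disjunctive programs, as well as a rewriting sequence connecting $\Pi$ and $E$. The direct argument needs neither.

Kaminski and Schaub (2021, Theorem 9 and Corollaries 10 and 12) justify rule deletion relative to sets of certain and possible atoms, using the well-founded model to bound the stable models. These results allow much richer bodies than ours. They concern rules with atomic heads, and leave the bodies of retained rules unchanged.

## 7 Conclusions

The equivalence theorem for founded tailored embeddings follows from two elementary implications between models of reducts. Foundedness is already assumed in the original proof, and neither of its two conditions can be omitted. It is preserved by the simplification operator and by the repaired incremental algorithm, so both inherit their correctness from the theorem. We have not considered aggregates, for which blocking and removal of literals would first have to be redefined.

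## Appendix A. Proofs

Both proofs use the following observation: a set of simplified rules satisfying $(*)$ and (F1) is a tailored embedding. Indeed, a blocked rule meets condition 1 or 3 of Definition 4.1, and any other rule meets condition 2.

**Proposition 4.1** [Simplification]. *If $E=Q\cup R$ is a founded tailored embedding for $P\cup F$, then so is $Q\cup Simpl(R,E)$, and the latter blocks every rule blocked by $E$.*

*Proof.* Let $E_1=Q\cup Simpl(R,E)$. A rule $s$ is deleted only if $E$ blocks $hom(s)$. If $s\in E$ is a fact, then $B(hom(s))=B^*(s)\subseteq Facts(E)\subseteq Heads(E)$, so $s$ is neither deleted nor changed. Hence $Facts(E)\subseteq Facts(E_1)$. Since also $Heads(E_1)\subseteq Heads(E)$, every rule blocked by $E$ is blocked by $E_1$.

A rule of $\Pi$ not blocked by $E_1$ is thus not blocked by $E$. It has a simplified version in $E$, and that version is not deleted. This gives $(*)$. Newly removed atoms lie in $Facts(E)$, which gives (F1). For (F2), keep the order and witnesses of $Facts(E)$ and append the new facts in any order. ∎

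**Theorem 5.1** [Repaired algorithm]. *Let $G_0=\emptyset$ and $G_i=\mathrm{IncrInst}'(P,G_{i-1},F_i)$ for $1\le i\le n$. Every call terminates, and $G_i\cup F_i$ is a founded tailored embedding for $P\cup F_i$. Consequently $AS(G_i\cup F_i)=AS(P\cup F_i)$.*

*Proof.* During step 2 the sets $NR$ and $OF$ only grow, and step 2(c) handles each instance at most once. Step 3 only deletes or shortens rules. As there are finitely many ground rules and atoms, every call terminates.

We maintain the following invariant between calls:

> $E'=G\cup F'$ is founded and blocks every rule of $D$.

It holds before the first call, when all these sets are empty. Consider a call with input $F$. Take all variables at the end of step 2, and put
$$E=DG\cup NR\cup F,\qquad S=Facts(E')\setminus OF.$$
The last round of step 2 was run with the final values of $NR$ and $OF$.

Every fact of $E'$ with head in $S$ belongs, unchanged, to $DG\cup F$. For a fact in $F'$, this holds because $F'\setminus F\subseteq OF$. For a fact in $G$, the first change made by step 2(b) would have put its head in $OF$. In particular, $S\subseteq Facts(E)$.

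*$E$ is founded.* A literal removed from a rule of $DG$ lies in $Facts(E')$ by the invariant. It lies outside $OF$ by the last execution of step 2(b), so it is in $S$. A literal removed from a rule of $NR$ was in $Facts(NR\cup F)$ before that rule was inserted, and remains there. This gives (F1).

For (F2), list first the atoms of $S$, with their old order and witnesses. These witnesses are in $DG\cup F$, so their removed atoms lie in $S$. Next list the other atoms of $Facts(DG\cup F)$, whose facts also have all removed atoms in $S$. Finally list the remaining atoms of $Facts(NR)$ in the order in which they became facts, each witnessed by the first fact inserted for it.

*$E$ blocks every $r\in D$.* If step 2(c) put $r$ in $D$ during this call, then $r$ negates an atom of $Facts(NR\cup F)$. Otherwise $E'$ blocks $r$, and the last execution of step 2(a) left $r$ in $D$. There are two cases.

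- If $r$ negates some $a\in Facts(E')$, then $a\notin OF$, so $a\in S\subseteq Facts(E)$.
- If some $a\in B^+(r)$ is outside $Heads(E')$, then $a$ is also outside $Heads(NR)\cup NF$. Since $Heads(E)\subseteq Heads(E')\cup Heads(NR)\cup NF$, we get $a\notin Heads(E)$.

*$E$ satisfies $(*)$.* The facts in $F$ belong to $E$. Let $r\in grnd(P)$ be not blocked by $E$. Then $r\notin D$, and $B^+(r)\subseteq Heads(E)\subseteq Heads(DG\cup NR)\cup AF$. Since step 2(c) has ended, $r\in hom(DG\cup NR)$.

So $E$ is a founded tailored embedding for $P\cup F$ that blocks all of $D$. Each iteration of step 3 adds only blocked rules to $D$, so by Proposition 4.1 it preserves this property. The invariant therefore holds for the next call, and Theorem 4.1 gives the equality of answer sets. ∎
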